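# On robust duality for fractional programming with interval uncertainty in Banach lattices

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine when robust strong duality holds for linear fractional programs in a Banach lattice with finitely many consistent constraints under interval uncertainty. It holds for every objective if and only if two principal ideals, computed from the constraint data, are norm closed. Otherwise some linear objective has a positive, possibly infinite, duality gap. Thus the absence of gaps already forces dual attainment. When the norm is order continuous, we extend the characterization of strong duality to differentiable convex constraints with additive interval uncertainty. We also show that, in a locally convex space, weak\* compact convex sets of constraint coefficients give strong duality for all feasible nominal data only when they are polytopes. In particular, a qualification-free duality theorem of Sun and Chai for interval uncertainty fails in every infinite dimensional Banach lattice.

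**Keywords** Robust duality · Fractional programming · Interval uncertainty · Banach lattice · Principal ideal

**Mathematics Subject Classification (2020)** 46B42 · 49N15 · 90C32 · 90C46

## 1 Introduction

Robust duality compares the worst case of an uncertain program with the best case of its dual. Beck and Ben-Tal [2] introduced this comparison, and Jeyakumar and Li developed it for convex, linear and fractional programs [3–5]. Sun and Chai [1] carried the fractional theory to locally convex spaces, where it is governed by the convexity and weak\* closedness of a robust characteristic cone.

Let $X$ be a real Banach lattice and let $\mathcal V_i=[\underline v_i,\bar v_i]$, $i=1,\dots,m$, be nonempty order intervals of $X^*$. We study the robust linear fractional program

$$\inf_{x\in X}\left\{\frac{\langle a,x\rangle+\alpha}{\langle b,x\rangle+\beta_0}:\ \langle v_i,x\rangle\le\beta_i,\ \forall v_i\in\mathcal V_i,\ i=1,\dots,m\right\}.\tag{RULP}$$

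The feasible set is always assumed to be nonempty, and the denominator to be positive on it. The optimistic counterpart of the Wolfe dual is

$$\sup_{r\in\mathbb R,\ \lambda_i\ge0,\ v_i\in\mathcal V_i}\left\{r:\ a-rb+\sum_{i=1}^m\lambda_iv_i=0,\ \ \alpha-r\beta_0-\sum_{i=1}^m\lambda_i\beta_i\ge0\right\},\tag{ODLP}$$

with $\sup\emptyset=-\infty$. There is *no duality gap* if the two values agree. *Robust strong duality* means that, in addition, the supremum is attained.

In $\mathbb R^n$, order intervals are polytopes and no constraint qualification is needed. The same conclusion is asserted without restriction on the dimension in [1, Theorem 4.2]. The order is not specified there, but the reformulation of the dual uses the Riesz decomposition property, so lattices are its natural setting. The assertion is false in that setting. Example 3.1 has two constraints in $L^2[0,1]$, and its primal and dual values are $2/3$ and $1/4$, both attained. This leads to our question: *which interval systems have robust strong duality, and how does it fail for the others?*

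We make three contributions. First, we answer the question in every Banach lattice. Put

$$\Lambda=\Big\{\lambda\in\mathbb R^m_+:\ \sum_i\lambda_i\underline v_i\le0\le\sum_i\lambda_i\bar v_i,\ \ \sum_i\lambda_i\beta_i=0\Big\},$$

and take $\lambda^0$ in the relative interior of this cone. Consider the *closed ideal condition*

$$\text{the ideals of }X^*\text{ generated by }\sum_i\lambda^0_i\bar v_i\text{ and by }-\sum_i\lambda^0_i\underline v_i\text{ are both norm closed.}\tag{CI}$$

If (CI) holds, robust strong duality holds for every objective with finite infimum. If it fails, some linear objective has a duality gap (Theorem 3.1). This dichotomy is not shared by general convex systems: the constraint $x^2\le0$ in $\mathbb R$ has no gap for any linear objective, yet lacks dual attainment. Second, for order continuous norms we characterize strong duality for differentiable convex constraints with additive interval uncertainty (Theorem 4.1). Third, we prove a converse to the theorem on scenario uncertainty [1, Theorem 4.1]: among weak\* compact convex sets of coefficients, only polytopes need no qualification (Theorem 4.2).

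Earlier characterizations of robust duality [1,3,6–8] use abstract conditions such as closedness, which remain to be verified for a given system. The theory in [9] is finite dimensional, and the interval Farkas lemma for vector lattices in [10] imposes a finiteness condition on the widths of the intervals. The closest work concerns problems without uncertainty. Borwein and Lewis [11] give sufficient conditions for duality in lattices with finitely many linear constraints. Wachsmuth [12] studies the sufficiency and necessity of Slater points for multipliers under pointwise bounds in Lebesgue spaces. In finite dimensions, Pataki [13] characterizes strong duality for all objectives over nice cones through strict complementarity and a tangency condition, and Tunçel and Wolkowicz [14] relate failure of strict complementarity to gaps.

Our choice of $\lambda^0$ follows the idea of strict complementarity, and our sufficiency proof is one step of the facial reduction of Borwein and Wolkowicz [15]. The main new step is the necessity proof. It assumes no dual attainment, and it covers spaces such as $L^1[0,1]$, where Slater's condition is not necessary.

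Section 2 collects the tools. Section 3 proves the characterization for (RULP). Section 4 treats convex constraints and general compact convex uncertainty sets.

## 2 Mathematical preliminaries

We write $\operatorname{ri}$ and $\operatorname{co}$ for the relative interior and the convex hull, $\delta_A$ and $\sigma_A$ for the indicator and support functions of a set $A$, and $f^*$ for the conjugate of $f$. For $u\in X^*_+$, let

$$\mathcal I(u)=\bigcup_{n\ge1}[-nu,nu],\qquad N(u)=\{x\in X:\langle u,|x|\rangle=0\}.$$

These are the principal ideal generated by $u$ and the null ideal of $u$. We use the following standard facts, see [16].

- Order intervals of $X^*$ are weak\* compact, and $[z_1,z_2]+[z_3,z_4]=[z_1+z_3,z_2+z_4]$.
- For $x\ge0$, we have $\langle z^+,x\rangle=\sup_{0\le y\le x}\langle z,y\rangle$. A net decreasing to $0$ in the order of $X^*$ is weak\* null.
- The annihilator of an ideal of $X$ is a projection band of $X^*$. The band $N(u)^\perp$ is the weak\* closure of $\mathcal I(u)$. If $X$ has order continuous norm, it is the band generated by $u$.
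- For $u\neq0$, $\mathcal I(u)$ is lattice isomorphic to $C(\Omega)$, where $\Omega$ is compact, Hausdorff and extremally disconnected. Its bands correspond to the clopen subsets of $\Omega$.

In such a space $\Omega$, convergent sequences are eventually constant [17]. A $G_\delta$ point of a compact Hausdorff space has a countable neighbourhood base. Hence every $G_\delta$ point of $\Omega$ is isolated.

**Lemma 2.1** *If $\mathcal I(u)$ is norm closed, then $\mathcal I(u)=N(u)^\perp$. If, moreover, $X^*$ has order continuous norm, then $\mathcal I(u)$ is finite dimensional.*

*Proof* By Baire's theorem, the unit ball of $\mathcal I(u)$ lies in $[-cu,cu]$ for some $c>0$. It is therefore the intersection of this interval with the unit ball of $X^*$, and so it is weak\* closed. By the Krein–Šmulian theorem, $\mathcal I(u)$ is weak\* closed.

If $\mathcal I(u)$ is infinite dimensional, it contains a disjoint sequence of unit vectors, which lies in $[-cu,cu]$. For an order continuous norm this is impossible, since order bounded disjoint sequences tend to zero. $\square$

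**Lemma 2.2** [18] *Let $A$ be a closed convex subset of a Banach space, $x_0\in A$ and $\varepsilon>0$. If $\sigma_A(z)\le\langle z,x_0\rangle+\varepsilon$, then there are $x\in A$ and a continuous linear functional $z'$ with*

$$\|x-x_0\|\le\sqrt\varepsilon,\qquad\|z'-z\|\le\sqrt\varepsilon,\qquad\sigma_A(z')=\langle z',x\rangle.$$

**Lemma 2.3** [19] *If $f_1,f_2$ are proper convex functions and $f_1$ is finite and continuous, then $\operatorname{epi}(f_1+f_2)^*=\operatorname{epi}f_1^*+\operatorname{epi}f_2^*$.*

Now let $h_i:X\to\mathbb R$ be continuous and convex, and consider the constraints $h_i(x)+\langle v_i,x\rangle\le0$, $v_i\in\mathcal V_i$. Problem (RULP) corresponds to $h_i\equiv-\beta_i$. Put

$$p_i(x)=\max_{v\in\mathcal V_i}\langle v,x\rangle=\langle\bar v_i,x^+\rangle-\langle\underline v_i,x^-\rangle,\qquad H_i=h_i+p_i.$$

The robust feasible set is $A=\{x:H_i(x)\le0,\ i=1,\dots,m\}\ne\emptyset$, and the robust characteristic cone is

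$$K=\bigcup_{\lambda_i\ge0,\ v_i\in\mathcal V_i}\operatorname{epi}\Big(\sum_i\lambda_i(h_i+v_i)\Big)^*.$$

Since $\operatorname{epi}(\sum_i\lambda_ip_i)^*=(\sum_i\lambda_i\mathcal V_i)\times\mathbb R_+$, Lemma 2.3 gives

$$(z,t)\in K\iff\exists\lambda\in\mathbb R^m_+:\ \langle z,x\rangle-t\le\sum_i\lambda_iH_i(x)\ \text{ for all }x\in X.\tag{1}$$

So $K$ is a convex cone. The formula for the conjugate of a supremum, used as in the proof of [1, Theorem 3.1], yields

$$\operatorname{cl}^{w^*}K=\operatorname{epi}\sigma_A.\tag{2}$$

## 3 Interval uncertainty: complete characterizations of robust duality

In this section $h_i\equiv-\beta_i$. We lift the constraints to a system of equations on a positive cone, prove that (CI) is sufficient, and then describe what happens when it fails.

Write $\beta=(\beta_1,\dots,\beta_m)$, $\lambda\bar v=\sum_i\lambda_i\bar v_i$ and $\lambda\underline v=\sum_i\lambda_i\underline v_i$. On the Banach lattice $E=X\times X\times\mathbb R^m$, define

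$$T(y,y',s)=\big(\langle\bar v_i,y\rangle-\langle\underline v_i,y'\rangle+s_i\big)_{i=1}^m,\qquad\pi(y,y',s)=y-y'.$$

Let $M=\{\xi\in E_+:T\xi=\beta\}$. For $\xi\ge0$ we have $p_i(\pi\xi)\le(T\xi)_i$, and for $x\in A$ we have $(x^+,x^-,(\beta_i-p_i(x))_i)\in M$. Hence $A=\pi(M)$. The adjoints are $T^*\lambda=(\lambda\bar v,-\lambda\underline v,\lambda)$ and $\pi^*z=(z,-z,0)$. Therefore

$$(z,t)\in K\iff\exists\lambda\in\mathbb R^m:\ T^*\lambda\ge\pi^*z,\ \ \lambda\cdot\beta\le t,\tag{3}$$

and $\Lambda=\{\lambda:T^*\lambda\ge0,\ \lambda\cdot\beta=0\}$.

Set $u=T^*\lambda^0$. For each $\lambda\in\Lambda$ there is $c>0$ with $c\lambda^0-\lambda\in\Lambda$, so

$$T^*(\Lambda)\subseteq\mathcal I(u).\tag{4}$$

Thus $\mathcal I(u)$ does not depend on the choice of $\lambda^0\in\operatorname{ri}\Lambda$. It is the product of the two ideals in (CI) and a finite dimensional space. So (CI) says exactly that $\mathcal I(u)$ is norm closed.

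**Proposition 3.1** *Suppose that (CI) holds. Then $K=\operatorname{epi}\sigma_A$. Moreover, some $x\in A$ satisfies $p_i(x)<\beta_i$ for all $i$ with $\lambda^0_i=0$.*

*Proof* Let $N=N(u)\subseteq E$, and note that $M\subseteq N_+$. If $\zeta\in E^*$ is nonnegative on $N_+$, then $\zeta^-$ vanishes on the ideal $N$, so $\zeta^-\in\mathcal I(u)$ by Lemma 2.1. Hence

$$\zeta\ge0\text{ on }N_+\ \Longrightarrow\ \zeta+cu\ge0\text{ for all large }c.\tag{5}$$

We claim that $\beta\in\operatorname{ri}T(N_+)$. Otherwise, proper separation gives $\mu\in\mathbb R^m$ such that $\mu\cdot\beta=0$ and $T^*\mu$ is nonnegative, but not identically zero, on $N_+$. By (5), $\mu+c\lambda^0\in\Lambda$ for large $c$. Then (4) gives $T^*\mu\in\mathcal I(u)=N^\perp$, a contradiction.

Let $\sigma_A(z)<\infty$. The function

$$q\longmapsto\sup\{\langle\pi^*z,\xi\rangle:\xi\in N_+,\ T\xi=q\}$$

is concave on $T(N_+)$ and has the finite value $\sigma_A(z)$ at the relative interior point $\beta$. So it is finite on $T(N_+)$ and has a supergradient $\mu$ at $\beta$:

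$$\langle\pi^*z,\xi\rangle\le\sigma_A(z)+\mu\cdot(T\xi-\beta)\qquad(\xi\in N_+).$$

As $N_+$ is a cone, $\mu\cdot\beta\le\sigma_A(z)$ and $T^*\mu-\pi^*z\ge0$ on $N_+$. By (5), the vector $\lambda=\mu+c\lambda^0$ satisfies (3) with $t=\sigma_A(z)$ when $c$ is large. Together with (2), this proves $K=\operatorname{epi}\sigma_A$.

Finally, let $s$ be the indicator vector of $\{i:\lambda_i^0=0\}$. Then $(0,0,s)\in N_+$, so the claim gives $\beta-\varepsilon s=T\xi$ for some $\varepsilon>0$ and $\xi\in N_+$. Take $x=\pi\xi$. $\square$

For the converse we use the ideal generated by the convex set $M$, together with its image and its annihilator:

$$J=\{\xi\in E:|\xi|\le c\eta\text{ for some }c>0,\ \eta\in M\},\qquad L=T(J),\qquad B=J^\perp.$$

Being ideals in a product, $J=J_1\times J_2\times J_3$ and $B=B_1\times B_2\times B_3$. Since $u\ge0$ vanishes on $M$, we have $\mathcal I(u)\subseteq B$. From $A=\pi(M)$ we also get

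$$\sigma_A(z)\le0\qquad\text{for }z\in(B_1)_+.\tag{6}$$

The substitution $x\mapsto-x$ replaces each $\mathcal V_i$ by $-\mathcal V_i$ and exchanges the first two factors of $E$. This symmetry lets us exchange $B_1$ and $B_2$.

**Lemma 3.1**

(i) *The point $\beta$ is interior to $T(J_+)$ in the space $L$.*

(ii) *If $\xi\in E_+$ and $T\xi\in L$, then $\xi\in J$.*

*Proof* (i) Let $\xi\in J$, say $|\xi|\le c\eta$ with $\eta\in M$. Then $\eta\pm\xi/c\in J_+$, so $\beta\pm T\xi/c\in T(J_+)$. This suffices because $T(J_+)$ is convex and $L$ is finite dimensional.

(ii) By (i), $\beta-\varepsilon T\xi=T\eta$ for some $\varepsilon>0$ and $\eta\in J_+$. Then $0\le\varepsilon\xi\le\eta+\varepsilon\xi\in M$. $\square$

Put

$$w=\sum_i(|\underline v_i|+|\bar v_i|),\qquad\theta(z)=\inf\{t:(z,t)\in K\}.$$

For the linear objective $-z$, the values of (RULP) and (ODLP) are $-\sigma_A(z)$ and $-\theta(z)$. Clearly $\theta=+\infty$ outside $\mathcal I(w)$. So (6) produces an infinite gap unless $B_1$ and $B_2$ both lie in $\mathcal I(w)$. The next proposition handles the remaining case. It constructs a point of $X^{**}$ that obeys every inequality certified by the dual problem, but violates inequalities valid on $A$.

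**Proposition 3.2** *Suppose that (CI) fails and that $B_1,B_2\subseteq\mathcal I(w)$. Then there are $x^{**}\in X^{**}$, $\tau>0$ and a weak\* null net $(z_U)$ in $X^*$ such that*

$$\theta\ge x^{**}\text{ on }X^*,\qquad\sigma_A(z_U)\le0,\qquad\langle x^{**},z_U\rangle\ge\tau.$$

*Proof* Since (CI) fails, $w\neq0$ and $B\ne\{0\}$. Identify $\mathcal I(w)$ with $C(\Omega)$. The bands $B_1,B_2$ correspond to clopen sets $\Omega_1,\Omega_2\subseteq\Omega$, which may overlap. Thus $B=C(\Sigma)$, where $\Sigma$ is the disjoint union of a copy of $\Omega_1$, a copy of $\Omega_2$ and a finite set representing $B_3$.

Let $e\in B$ be the constant function $1$, and let $P$ be the band projection of $E^*$ onto $B$. For $\omega\in\Sigma$, the functional $\phi_\omega(\zeta)=(P\zeta)(\omega)$ is positive, hence continuous, on $E^*$. Define a continuous map $\gamma:\Sigma\to\mathbb R^m$ by

$$\lambda\cdot\gamma(\omega)=\phi_\omega(T^*\lambda)\qquad(\lambda\in\mathbb R^m).$$

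If $\lambda\perp L$, then $T^*\lambda$ belongs to $B$ and is the function $\lambda\cdot\gamma$.

*Step 1: $\operatorname{co}\gamma(\Sigma)$ meets $L$.* Otherwise, separating this compact convex set from $L$ gives $\lambda\perp L$ with $T^*\lambda\ge e$. Since $\beta\in L$, we have $\lambda\in\Lambda$. By (4),

$$B=\mathcal I(e)\subseteq\mathcal I(u)\subseteq B.$$

So $\mathcal I(u)$ is closed, contrary to the hypothesis.

*Step 2: no convex combination of values of $\gamma$ at isolated points lies in $L$.* Let $\omega\in\Sigma$ be isolated. The principal ideal $\mathcal I(e-1_{\{\omega\}})$ equals $B\cap\ker\phi_\omega$, so it is norm closed. By Lemma 2.1, it is the annihilator of the ideal $N(e-1_{\{\omega\}})$. It does not contain $1_{\{\omega\}}$. Hence it annihilates some $\xi_\omega\in E_+$ with $\langle1_{\{\omega\}},\xi_\omega\rangle=1$. This means that

$$\langle\zeta,\xi_\omega\rangle=\zeta(\omega)\qquad(\zeta\in B).$$

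Taking $\zeta=T^*\lambda$ with $\lambda\perp L$ shows that $T\xi_\omega-\gamma(\omega)\in L$.

Suppose that a convex combination $\sum_jt_j\gamma(\omega_j)$ lies in $L$, with all $\omega_j$ isolated. Then $\xi=\sum_jt_j\xi_{\omega_j}$ belongs to $J$ by Lemma 3.1(ii). But $\langle e,\xi\rangle=1$ and $e\in J^\perp$, a contradiction.

*Step 3: choice of points.* By Step 1, there are $t_j>0$ and $\omega_j\in\Sigma$ with

$$\ell=\sum_{j=1}^kt_j\gamma(\omega_j)\in L.$$

Each $\omega_j$ can be moved within its fibre $\gamma^{-1}(\gamma(\omega_j))$ without changing $\ell$. By Step 2, one of these fibres contains no isolated point of $\Sigma$. Let it be the fibre $F$ of $\omega_1$. By symmetry, assume that $\omega_1$ lies in the copy of $\Omega_1$.

The set $F\cap\Omega_1$ is a nonempty $G_\delta$ set. If it were finite, its points would be $G_\delta$ points and hence isolated. So it is infinite. We can therefore move $\omega_1$ within $F\cap\Omega_1$ so that, *as a point of $\Omega$*, it differs from all the $\omega_j$ that lie in the copy of $\Omega_2$. This will prevent cancellation between the two nonzero components of $\pi^*z$.

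*Step 4: construction.* By Lemma 3.1(i), after multiplying all $t_j$ by a small positive number we have $\beta-\ell=T\eta$ with $\eta\in J_+$. Put

$$\psi=\eta+\sum_jt_j\phi_{\omega_j}\in E^{**}_+,\qquad x^{**}=\psi\circ\pi^*.$$

Then $\psi(T^*\lambda)=\lambda\cdot\beta$ for all $\lambda$. So $T^*\lambda\ge\pi^*z$ implies $\lambda\cdot\beta\ge\langle x^{**},z\rangle$. By (3), $\theta\ge x^{**}$.

Let $U$ run through the clopen neighbourhoods of $\omega_1$ in $\Omega_1$ which, as subsets of $\Omega$, avoid the $\omega_j$ from the copy of $\Omega_2$. Put $z_U=1_U\in(B_1)_+$. By (6), $\sigma_A(z_U)\le0$. Since $\omega_1$ is not isolated, $z_U$ decreases to $0$ in $C(\Omega)$, hence in $X^*$. So the net is weak\* null. By the choice of $U$,

$$\langle x^{**},z_U\rangle\ge\langle z_U,\pi\eta\rangle+t_1.$$

A tail of the net has the required properties with $\tau=t_1/2$. $\square$

We can now prove the main result.

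**Theorem 3.1** (Robust Duality under Interval Uncertainty) *Let $X$ be a Banach lattice and let the feasible set $A$ of (RULP) be nonempty. The following statements are equivalent:*

(i) *The robust characteristic cone $K$ is weak\* closed.*

(ii) *Robust strong duality holds for every linear fractional objective that has positive denominator and finite infimum on $A$.*

(iii) *There is no duality gap for any linear objective that is bounded below on $A$.*

(iv) *Condition (CI) holds.*

*If $X$ has order continuous norm, they are also equivalent to:*

(v) *There is an open set $O$ meeting $A$ such that there is no duality gap for any linear objective that attains its minimum over $A$ at a point of $O$.*

*Proof* (iv)$\Rightarrow$(i) follows from Proposition 3.1.

(i)$\Rightarrow$(ii): A number $r$ is a lower bound for the objective on $A$ exactly when $(rb-a,\alpha-r\beta_0)\in\operatorname{epi}\sigma_A$. It is a feasible value of (ODLP) exactly when the same pair belongs to $K$. Now apply (2).

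The implications (ii)$\Rightarrow$(iii)$\Rightarrow$(v) are immediate.

(iii)$\Rightarrow$(iv): As noted before Proposition 3.2, (iii) forces $B_1,B_2\subseteq\mathcal I(w)$. If (CI) failed, that proposition would give $\sigma_A(z_U)\le0<\tau\le\theta(z_U)$, which is a gap.

(v)$\Rightarrow$(iv): Let $X$ have order continuous norm, fix $x_0\in A\cap O$, and suppose that (CI) fails. We consider two cases.

*Case 1: $B_1,B_2\subseteq\mathcal I(w)$.* Given $\varepsilon>0$, take $z_U$ from Proposition 3.2 with $|\langle z_U,x_0\rangle|\le\varepsilon$. Lemma 2.2 gives $x\in A$ and $z'$, within $\sqrt\varepsilon$ of $x_0$ and $z_U$ respectively, such that

$$\sigma_A(z')=\langle z',x\rangle\le\sqrt\varepsilon\,(\|x_0\|+\sqrt\varepsilon),\qquad\theta(z')\ge\tau-\sqrt\varepsilon\,\|x^{**}\|.$$

For small $\varepsilon$, this contradicts (v).

*Case 2: one of $B_1,B_2$ is not contained in $\mathcal I(w)$.* By symmetry, there is $z\in(B_1)_+\setminus\mathcal I(w)$. The functionals $z_n=(z-nw)^+$ decrease, and they also belong to $(B_1)_+\setminus\mathcal I(w)$.

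We first show that the ideal $Z=\bigcup_nN(z_n)$ is dense in $X$. Let $0\le\zeta\in Z^\perp$. For each $n$, $\zeta$ lies in the band generated by $z_n$, so it is disjoint from $(z-nw)^-$. Since

$$n(\zeta\wedge w)\le nw\le z+(z-nw)^-,$$

we get $n(\zeta\wedge w)\le z$ for all $n$. Thus $\zeta\wedge w=0$. On the other hand, Lemma 3.1(ii) gives $N(w)\subseteq J_1$. So $\zeta\in B_1\subseteq N(w)^\perp$, which is the band generated by $w$. Hence $\zeta=0$, and $Z$ is dense.

It follows that the convex cone $D=\{(y,y',s)\in J_+:y'\in Z\}$ is dense in $J_+$. Indeed, if $y_k\in Z$ tends to $y'\ge0$, then so does $|y_k|\wedge y'$. By Lemma 3.1(i) and convexity, $\beta$ is interior to $T(D)$ in $L$. Choose a polytope $Q\subseteq D$ such that $T(Q)$ is a neighbourhood of $\beta$ in $L$.

Take $\xi_0\in M$ with $\pi\xi_0=x_0$, and $\xi_k\in D$ tending to $\xi_0$. Choose $\varepsilon_k>0$ tending to zero so slowly that $(T\xi_k-\beta)/\varepsilon_k\to0$. For large $k$ there is $\eta_k\in Q$ with $T\eta_k=\beta-(T\xi_k-\beta)/\varepsilon_k$. The points

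$$\frac{\xi_k+\varepsilon_k\eta_k}{1+\varepsilon_k}$$

belong to $D\cap M$ and tend to $\xi_0$.

Hence some $x=y-y'\in A\cap O$ has $y\in J_1$ and $y'\in N(z_n)$ for some $n$. By (6), $\langle z_n,x\rangle=0=\sigma_A(z_n)$. But $\theta(z_n)=+\infty$, which contradicts (v). $\square$

*Remark 3.1* In [1], the variable $r$ is restricted to $\mathbb R_+$. When the primal value is positive, this restriction affects neither the existence of a gap nor strong duality. A finite primal value can be made positive by adding a constant to the objective, so our negative results also apply to that form of the dual.

In finite dimensions (CI) always holds. In many classical spaces it becomes a Slater condition.

**Corollary 3.1** *Suppose that $X^*$ has order continuous norm, as is the case when $X$ is reflexive, $c_0$, or the space of continuous functions on a compact set. Then statements (i)–(iv) of Theorem 3.1 hold if and only if some $x\in A$ satisfies $p_i(x)<\beta_i$ for all $i$ such that $\mathcal V_i$ is infinite dimensional.*

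*Proof* The two ideals in (CI) have the sum

$$\mathcal I(\lambda^0\bar v)+\mathcal I(-\lambda^0\underline v)=\sum_{i:\ \lambda_i^0>0}\mathcal I(\bar v_i-\underline v_i).$$

By Lemma 2.1, (CI) therefore holds exactly when $\lambda^0_i=0$ for every infinite dimensional $\mathcal V_i$. In that case Proposition 3.1 supplies $x$. Conversely, for $x\in A$ we have $0\le\sum_i\lambda^0_ip_i(x)\le\lambda^0\cdot\beta=0$. So $p_i(x)<\beta_i$ forces $\lambda_i^0=0$. $\square$

**Example 3.1** Let $X=L^q[0,1]$, $1\le q<\infty$, and $d(t)=t$. Take $\mathcal V_1=[-d,0]$, $\beta_1=0$, $\mathcal V_2=[-1,1]$ and $\beta_2=1$. Then $A=\{x\ge0:\int x\le1\}$ and

$$\min_{x\in A}\frac{2+\int x}{3-\int x}=\frac23.$$

The constraints of (ODLP) are $\lambda\ge0$ and

$$-\lambda_1t-\lambda_2\le-(1+r)\le\lambda_2\ \text{ for a.e. }t,\qquad\lambda_2\le2-3r.$$

Letting $t\to0$ gives $1+r\le\lambda_2\le2-3r$. So the dual value is $1/4$, attained at $\lambda=(0,5/4)$.

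**Example 3.2** Let $X=L^1[0,1]$, $m=1$, $\beta_1=0$ and $\mathcal V_1=[-d,0]$, where $0\le d\in L^\infty[0,1]$. There is no Slater point, and $\Lambda=\mathbb R_+$. Condition (CI) holds exactly when $d$ is essentially bounded away from zero on $\{d>0\}$. So Corollary 3.1 does not extend to $L^1$.

**Example 3.3** Order continuity cannot be omitted for statement (v). Let $X$ be the space of convergent sequences. Let $e_n^*$ be the coordinate functionals and $e_\infty^*$ the limit functional. Take $\mathcal V_1=[0,\sum_n2^{-n}e_n^*]$, $\beta_1=0$, $\mathcal V_2=\{e_\infty^*\}$ and $\beta_2=-1$. Then $A=\{x\le0:\lim x_n\le-1\}$, and (CI) fails by Corollary 3.1.

Suppose that $z=\sum_nz_ne_n^*+z_\infty e_\infty^*$ attains its maximum over $A$ at $x$. Then $z\ge0$, and $z_n=0$ whenever $x_n<0$, hence for all large $n$. So $\sigma_A(z)=-z_\infty$, and (3) holds with $t=\sigma_A(z)$, $\lambda_2=z_\infty$ and $\lambda_1$ large. Thus (v) holds with $O=X$.

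## 4 Further classes of uncertain fractional programs

In this section we first allow nonlinear constraints, and then uncertainty sets other than intervals.

### 4.1 Convex constraints with interval uncertainty

Here "differentiable" means continuous and Gâteaux differentiable on $X$. Let $h_1,\dots,h_m$ be differentiable and convex, with $H_i$, $A\neq\emptyset$ and $K$ as in Sect. 2. Call $(f,g)$ *admissible* if $f$ and $-g$ are differentiable and convex, $f\ge0$ and $g>0$ on $A$, and $f/g$ attains its minimum on $A$. With $\Phi=\sum_i\lambda_i(h_i+v_i)$, the optimistic Wolfe dual of [1] is

$$\sup_{x\in X,\ r\ge0,\ \lambda_i\ge0,\ v_i\in\mathcal V_i}\{r:\ \nabla(f-rg+\Phi)(x)=0,\ \ (f-rg+\Phi)(x)\ge0\}.\tag{ODP}$$

Let

$$I=\{i:H_i=0\text{ on }A\},\qquad O=\{x\in X:H_j(x)<0\text{ for all }j\notin I\}.$$

Averaging feasible points gives some $x_0\in A\cap O$. For $i\in I$, put

$$\tilde h_i(x)=h_i(x_0)+\langle\nabla h_i(x_0),x-x_0\rangle.$$

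On $A$, the function $h_i=-p_i$ is both convex and concave, so it agrees there with $\tilde h_i$. Since $h_i\ge\tilde h_i$ on $X$, the function $\tilde h_i$ is the tangent of $h_i$ at every point of $A$. We call

$$\tilde h_i(x)+\langle v_i,x\rangle\le0,\qquad\forall v_i\in\mathcal V_i,\ i\in I,$$

the *tangent system*. It is a linear system with the intervals $\nabla h_i(x_0)+\mathcal V_i$. Denote its feasible set by $A_0$ and its characteristic cone by $K_0$. Then $A\subseteq A_0$, and $K_0\subseteq K$ by (1). If $I=\emptyset$, we put $A_0=X$ and $K_0=\{0\}\times\mathbb R_+$, and regard (CI) as satisfied.

**Theorem 4.1** *Let $X$ have order continuous norm. The following statements are equivalent:*

(i) *$K$ is weak\* closed.*

(ii) *For every admissible $(f,g)$, the value of (ODP) is attained and equals $\min_Af/g$.*

(iii) *The tangent system satisfies (CI), and $A=\{x\in A_0:H_j(x)\le0\text{ for all }j\notin I\}$.*

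*Proof* (i)$\Rightarrow$(ii): This implication is essentially in [1]. At a feasible point of (ODP), the convex function $f-rg+\Phi$ is nonnegative on $X$, so $r\le\min_Af/g$. Now let $\bar x$ be a minimizer with value $r$, and put $z=-\nabla(f-rg)(\bar x)$. Then $\sigma_A(z)=\langle z,\bar x\rangle$. By (2), some $\Phi$ satisfies $\langle z,\cdot-\bar x\rangle\le\Phi$ on $X$. Since $\Phi(\bar x)\le0$, we get $\Phi(\bar x)=0$ and $\nabla\Phi(\bar x)=z$. So $r$ is a feasible value of (ODP).

(ii)$\Rightarrow$(iii): We may assume $I\ne\emptyset$. Suppose that $z$ attains its maximum over $A$ at $x\in A\cap O$. Applying (ii) to $f=\langle z,x-\cdot\rangle$ and $g=1$ gives $\lambda\ge0$ with

$$\langle z,y-x\rangle\le\sum_i\lambda_iH_i(y)\qquad(y\in X).$$

The choice $y=x$ shows that $\lambda_j=0$ for $j\notin I$. Replace $y$ by $x+t(y-x)$, divide by $t$ and let $t\downarrow0$. Since $H_i(x)=0$ for $i\in I$ and $p_i$ is convex, we obtain $\langle z,y-x\rangle\le\sum_{i\in I}\lambda_i(\tilde h_i+p_i)(y)$. By (1), we have proved

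$$x\in A\cap O,\quad\sigma_A(z)=\langle z,x\rangle\quad\Longrightarrow\quad(z,\langle z,x\rangle)\in K_0.\tag{7}$$

We claim that $A_0\cap O\subseteq A$. Otherwise, join $x_0$ to a point of $(A_0\cap O)\setminus A$, and let $x_1$ be the last point of this segment in $A$. Choose a later point $y$ of the segment so close to $x_1$ that the closed ball of radius $3\|y-x_1\|$ about $x_1$ lies in $O$. Put $\rho=\operatorname{dist}(y,A)>0$, and take $z$ of norm one with $\langle z,y\rangle=\sigma_A(z)+\rho$.

Choose $x'\in A$ with $\|y-x'\|\le\rho+\varepsilon$. Then $\sigma_A(z)\le\langle z,x'\rangle+\varepsilon$. Lemma 2.2, applied at $x'$, gives $x\in A$ and $z'$ with $\sigma_A(z')=\langle z',x\rangle$ and

$$\|x-x_1\|\le2\|y-x_1\|+\varepsilon+\sqrt\varepsilon,\qquad\langle z',y-x\rangle\ge\rho-\sqrt\varepsilon\,\|y-x\|.$$

For small $\varepsilon$, we have $x\in O$ and $\langle z',y\rangle>\langle z',x\rangle$. As $y\in A_0$, this contradicts (7) and proves the claim.

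By the claim and (7), the tangent system satisfies statement (v) of Theorem 3.1, and hence (CI). Finally, let $y\in A_0$ satisfy $H_j(y)\le0$ for $j\notin I$. The segment from $x_0$ to $y$, except possibly its endpoint $y$, lies in $A_0\cap O\subseteq A$. Since $A$ is closed, $y\in A$.

(iii)$\Rightarrow$(i): Let $\sigma_A(z)<\infty$. The point $x_0\in A_0$ satisfies the constraints $H_j\le0$, $j\notin I$, strictly. So the Lagrange multiplier theorem gives $\lambda_j\ge0$ with $z-\sum_{j\notin I}\lambda_jH_j\le\sigma_A(z)$ on $A_0$. By Lemma 2.3 and Proposition 3.1,

$$(z,\sigma_A(z))\in\operatorname{epi}\Big(\sum_{j\notin I}\lambda_jH_j+\delta_{A_0}\Big)^*=\operatorname{epi}\Big(\sum_{j\notin I}\lambda_jH_j\Big)^*+K_0\subseteq K.$$

Thus $K=\operatorname{epi}\sigma_A$. $\square$

By [1, Proposition 3.3], Slater's condition implies that $K$ is closed. For the following class of systems we obtain the converse.

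**Corollary 4.1** *Suppose that $X$ and $X^*$ have order continuous norms, as is the case when $X$ is reflexive, and that every $\mathcal V_i$ is infinite dimensional. Then the statements of Theorem 4.1 hold if and only if some $x\in X$ satisfies $H_i(x)<0$ for all $i$.*

*Proof* Such a point exists exactly when $I=\emptyset$, and then (iii) is trivial. Suppose that (iii) holds and $I\ne\emptyset$. Corollary 3.1 gives $y$ with $(\tilde h_i+p_i)(y)<0$ for all $i\in I$. For small $t>0$, the point $x=x_0+t(y-x_0)$ belongs to $A$ by (iii). Hence $H_i(x)=(\tilde h_i+p_i)(x)<0$ for $i\in I$, contrary to the definition of $I$. $\square$

### 4.2 Compact convex uncertainty

Now let $X$ be any separated locally convex space, and let $\mathcal W_1,\dots,\mathcal W_m\subseteq X^*$ be nonempty, convex and weak\* compact. Consider (RULP) and (ODLP) with $\mathcal V_i=c_i+\mathcal W_i$, where $c_i\in X^*$ and $\beta_i\in\mathbb R$ are the *nominal data*. Formula (2) remains valid. A *polytope* is the convex hull of a finite set.

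We combine three classical results.

- A compact convex set $C$ in a finite dimensional space is a polytope if $\mathbb R_+(C-q)$ is closed for every $q\in C$ (Klee [20]).
- A normed space whose closed unit ball is compact in some separated locally convex topology is isometric to a dual Banach space (Dixmier and Ng [21]).
- The unit ball of an infinite dimensional dual Banach space has a section by a finite dimensional subspace that is not a polytope (Lindenstrauss [22]).

**Theorem 4.2** *The following statements are equivalent:*

(i) *For all nominal data with $A\neq\emptyset$, robust strong duality holds for every linear fractional objective that has positive denominator and finite infimum on $A$.*

(ii) *For all nominal data with $A\neq\emptyset$, robust strong duality holds for every linear objective that attains its minimum on $A$.*

(iii) *Every $\mathcal W_i$ is a polytope.*

*Proof* (iii)$\Rightarrow$(i): This is the scenario case of [1, Theorem 4.1]. The cone $K$ is finitely generated, hence closed, and we conclude as in Theorem 3.1. The implication (i)$\Rightarrow$(ii) is immediate.

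(ii)$\Rightarrow$(iii): It suffices to treat $\mathcal W=\mathcal W_1$. Fix $q\in\mathcal W$. Take $c_1=-q$ and $\beta_1=0$, and take $c_j=0$ and $\beta_j=1$ for $j\ge2$. Every $z$ in the weak\* closure of $\mathbb R_+(\mathcal W-q)$ attains its maximum over $A$ at $0$. By (ii), $z=\sum_i\lambda_iv_i$ with $\lambda\ge0$, $v_i\in\mathcal V_i$ and $\sum_{j\ge2}\lambda_j\le0$. So $z\in\mathbb R_+(\mathcal W-q)$, and this cone is closed.

For a finite dimensional affine subspace $G$ and $q\in\mathcal W\cap G$,

$$\mathbb R_+\big((\mathcal W\cap G)-q\big)=\mathbb R_+(\mathcal W-q)\cap(G-q).$$

By Klee's theorem, every finite dimensional section of $\mathcal W$ is therefore a polytope.

It remains to show that $\mathcal W$ is finite dimensional. Otherwise it contains an affinely independent sequence $(q_n)_{n\ge1}$. By compactness and convexity, the weak\* sum $q_0=\sum_n2^{-n}q_n$ exists in $\mathcal W$, and for each $n$ we have $q_0=2^{-n}q_n+(1-2^{-n})q_n'$ with $q_n'\in\mathcal W$. So the symmetric, convex and weak\* compact set

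$$C=(\mathcal W-q_0)\cap(q_0-\mathcal W)$$

contains a positive multiple of each $q_n-q_0$. Its linear span, with unit ball $C$, is then an infinite dimensional dual Banach space. All finite dimensional sections of $C$ are polytopes, which contradicts Lindenstrauss's theorem. $\square$

**Corollary 4.2** *In every infinite dimensional Banach lattice, robust strong duality fails for some problem (RULP) with one interval constraint and a linear objective that attains its minimum.*

*Proof* Take linearly independent unit vectors $z_n\in X^*$ and put $d=\sum_n2^{-n}|z_n|$. The interval $[-d,d]$ is infinite dimensional, and its translates are order intervals. Apply Theorem 4.2 with $m=1$. $\square$

## 5 Conclusions

For a consistent system of finitely many linear constraints with interval uncertainty in a Banach lattice, the closed ideal condition decides robust duality. When it holds, every linear fractional objective with positive denominator and finite infimum has strong duality. When it fails, some linear objective has a gap. For order continuous norms, the same condition for the tangent system, together with exactness of the linearization, characterizes strong duality for differentiable convex constraints. Among weak\* compact convex sets of coefficients, duality without qualification is confined to polytopes.

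Our proofs use the finiteness of the number of constraints in an essential way, through the space $L$. We do not know whether a comparable criterion exists for order intervals of operators into an infinite dimensional lattice.
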